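# Coercivity conditions for zeros of maximal monotone operators and an isomorphic characterization of Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khatibzadeh, Rezaei and Ranjbar characterized existence and boundedness of the zeros of a maximal monotone operator on a reflexive, strictly convex and smooth Banach space by coercivity conditions involving the norm or the functional $\phi$. We prove the boundedness criterion for every operator of type (FPV) that has a zero, in any Banach space, with the norm replaced by any coercive function that is bounded on bounded sets. In reflexive spaces the norm criteria hold without strict convexity, smoothness or convexity of the domain. We then answer in the negative their question whether the $\phi$-condition (B) implies the $\phi$-condition (A). The implication fails in every smooth reflexive space that is not isomorphic to a Hilbert space, and in every $L_p$ space of dimension at least three with $1<p<\infty$, $p\ne2$. Hence a reflexive space has an equivalent smooth norm for which the implication holds if and only if it is isomorphic to a Hilbert space.

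**Keywords.** Coercivity conditions; Duality mapping; Equilibrium problems; Hilbert spaces; Maximal monotone operators.

## 1. Introduction

Let $X$ be a real Banach space, and write $\langle x,x^*\rangle$ for the pairing of $X$ with its dual $X^*$. The space is *smooth* if $\frac12\|\cdot\|^2$ is Gâteaux differentiable. Its derivative is then the duality mapping $J$, which is norm-to-weak* continuous and satisfies $\|Jx\|=\|x\|$, $\langle x,Jx\rangle=\|x\|^2$ and $J(tx)=tJx$ for $t\in\mathbb R$. Consequently the functional
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$
is jointly continuous, and $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$.

An operator $A:X\to2^{X^*}$, with domain $D(A)$ and graph $G(A)$, is *monotone* if $\langle x-y,x^*-y^*\rangle\ge0$ for any two points of its graph. It is *maximal monotone* if, in addition, it has no proper monotone extension. A maximal monotone operator is of *type (FPV)* if the following holds for each open convex set $U$ meeting $D(A)$: whenever $(x,x^*)\in U\times X^*$ and
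$$\langle x-y,x^*-y^*\rangle\ge0\quad\text{for all }(y,y^*)\in G(A)\text{ with }y\in U,$$
one has $x^*\in A(x)$. All maximal monotone operators on reflexive spaces are of this type. So are, in any Banach space, those of Gossez type (D), in particular subdifferentials of proper lower semicontinuous convex functions [9, 17]. Operators that are not of type (FPV) were found only recently, along with the counterexamples to Rockafellar's sum conjecture [7, 20].

We study the problem of finding $x\in X$ with
$$0\in A(x).\tag{1.1}$$
Coercivity conditions that are both necessary and sufficient for solvability were developed for variational inequalities in [8, 4] and for equilibrium problems in [5]. Konnov and Dyabilkin [13, 14] used convex functions in place of the norm. For (1.1), such conditions were given by Zhang, He and Jiang [21] in Hilbert spaces and by Ansari and Babu [1] on Hadamard manifolds.

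The closest work is that of Khatibzadeh, Rezaei and Ranjbar [12], set in reflexive, strictly convex and smooth spaces. Their norm criterion for $A^{-1}(0)$ to be nonempty and bounded assumes that $D(A)$ is convex [12, Theorem 3.2]. To avoid this assumption they introduced two conditions (A) and (B) based on $\phi$, recalled in Definition 2.3 below. They proved that (A) is equivalent to solvability, and that (B) is equivalent to boundedness of $A^{-1}(0)$ *provided a zero exists* [12, Theorems 4.1 and 4.2]. In [12, Remark 2.1] they asked whether (B) implies (A), that is, whether this proviso can be dropped.

Section 2 formulates the conditions for a general function $g$. In Section 3 we remove the geometric hypotheses from the four theorems of [12] on (1.1). We also show that, for continuous positively homogeneous $g$ in dimension at least three, the resulting existence criterion is valid exactly when $g$ is convex and $X$ is reflexive. Section 4 contains the main result, Theorem 4.2: **in every smooth Banach space that is not isomorphic to a Hilbert space, some maximal monotone operator satisfies (B) and has no zero.** Section 5 carries the criteria and the counterexamples over to maximal monotone bifunctions.

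It is well known that Bregman distances such as $\phi$ need not be convex in the second variable [3]. Hilbert spaces have also been characterized up to isomorphism by a near-convexity property of $J$ [18], and by the existence of a strongly convex function with Lipschitz derivative (see [6] and its references). Building inner products from second derivatives on finite-dimensional subspaces, as we do, is a familiar device in that area. Here no bound on the second derivative is assumed, and the necessary estimate has to be extracted from the solvability of (1.1).

## 2. Coercivity Conditions

Throughout this section $A:X\to2^{X^*}$ is maximal monotone.

**Definition 2.1.** A *size function* is a function $g:X\to\mathbb R$ that is bounded on bounded sets and tends to $+\infty$ as $\|x\|\to\infty$. It is *admissible* if it is continuous and $\{g\le r\}$ is convex for arbitrarily large values of $r$.

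**Definition 2.2.** Let $g$ be a size function. Call $x\in X$ *dominated* if there is $(y,y^*)\in G(A)$ with $g(y)<g(x)$ and $\langle x-y,y^*\rangle>0$. We consider two conditions.

$(A_g)$ For some $\rho>0$, each $x\in D(A)$ with $g(x)>\rho$ admits $y\in D(A)$ with $g(y)<g(x)$ and $\inf_{x^*\in A(x)}\langle x-y,x^*\rangle\ge0$.

$(B_g)$ For some $\rho>0$, each $x\in D(A)$ with $g(x)>\rho$ is dominated.

Monotonicity gives $(B_g)\Rightarrow(A_g)$. The conditions of [12, Definition 2.2] correspond to $g=\|\cdot-z\|$ for some $z\in X$. Those of [12, Definition 2.3] are the following.

**Definition 2.3.** Let $X$ be smooth.

(A) For some $z\in X$, condition $(A_g)$ holds with $g=\phi(\cdot,z)$.

(B) For some $z\in X$, condition $(B_g)$ holds with $g=\phi(z,\cdot)$.

The size functions $\|\cdot-z\|$ and $\phi(\cdot,z)$ are continuous and convex, hence admissible. The size function $\phi(z,\cdot)$ is continuous, but its sublevel sets may fail to be convex. The next definition locates such a failure.

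**Definition 2.4.** A function $g$ has a *hump at $x$ along a subspace $Y$* if there are $v\in Y$ and $\lambda>0$ such that
$$g(x+v)<g(x)\qquad\text{and}\qquad g(x-\lambda v)<g(x).$$

## 3. General Size Functions and Problem (1.1)

The first theorem extends [12, Theorem 4.2]. It requires nothing of the space, and neither convexity nor continuity of $g$.

**Theorem 3.1.** *Let $X$ be a Banach space, $g$ a size function, and $A$ a maximal monotone operator of type (FPV) with $A^{-1}(0)\neq\emptyset$. Then $(B_g)$ holds if and only if $A^{-1}(0)$ is bounded. In that case every $x\in X$ with $g(x)$ sufficiently large is dominated.*

*Proof.* *Only if part.* By monotonicity, a zero of $A$ is never dominated. Hence $A^{-1}(0)$ lies in the bounded set $\{g\le\rho\}$.

*If part.* Suppose that all zeros have norm at most $m$, and fix a zero $p$. Let $U=\{y:\|y\|<m+1\}$, and let $x\in X$ satisfy $g(x)>\sup_Ug$. If $x$ is not dominated, then the inequalities
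$$\langle w-y,y^*\rangle\le0\qquad\big((y,y^*)\in G(A),\ y\in U\big)$$
hold for $w=x$. They also hold for $w=p$, and hence for all $w\in[p,x]$. Since $x\notin U$, this segment contains a point $w$ of norm $m+\frac12$. Property (FPV) gives $0\in A(w)$, contrary to the choice of $m$. $\square$

The next theorem contains [12, Theorems 3.1, 3.2 and 4.1]. Its proof is the classical truncation argument (compare [4, 13]). We use two facts about a maximal monotone operator $A$ on a reflexive space. If $K$ is closed and convex, with normal cone operator $N_K$, and $D(A)\cap\operatorname{int}K\ne\emptyset$, then $A+N_K$ is maximal monotone [16]. If $D(A)$ is bounded, then $A$ is surjective [2, Chapter II].

**Theorem 3.2.** *Let $X$ be reflexive, $g$ admissible, and $A$ maximal monotone. Then*

*(1) $(A_g)$ holds if and only if $A^{-1}(0)\ne\emptyset$;*

*(2) $(B_g)$ holds if and only if $A^{-1}(0)$ is nonempty and bounded.*

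*Proof.* If $p$ is a zero, then $(A_g)$ holds with $y=p$ and any $\rho>\max\{0,g(p)\}$.

Conversely, assume $(A_g)$. Choose $r>\rho$ such that $K=\{g\le r\}$ is convex and the open set $\{g<r\}$ meets $D(A)$. Then $A+N_K$ is maximal monotone with bounded domain, so it has a zero $x$. This means that $x\in K$ and some $x^*\in A(x)$ attains its minimum over $K$ at $x$.

The minimum is attained at an interior point of $K$. Indeed, if $g(x)<r$, then $x$ is such a point. If $g(x)=r$, then $(A_g)$ provides $y$ with $g(y)<r$ and $\langle y,x^*\rangle\le\langle x,x^*\rangle$. Therefore $x^*=0$, which proves (1).

Statement (2) follows from (1), the implication $(B_g)\Rightarrow(A_g)$, and Theorem 3.1. $\square$

**Remark 3.1.** The existence proof did not use the requirement $y\in D(A)$ in $(A_g)$.

We now show that humps along a single ray destroy the existence criterion.

**Lemma 3.1.** *Let $g$ be a continuous size function on a Banach space $X$. Let $Y$ be a closed subspace whose dimension is two or infinite, and let $e\in X\setminus Y$. Suppose that $g$ has a hump at $te$ along $Y$ for every $t\ge t_0$. Then there is a maximal monotone operator $A$ without zeros for which every $x\in X$ with $g(x)$ sufficiently large is dominated. In particular, $A$ satisfies $(B_g)$.*

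*Proof.* *Step 1: a skew operator.* A pair $(v,\lambda)$ giving a hump at $te$ also gives one at $t'e$ for all $t'$ near $t$. Thus countably many pairs suffice for all $t\ge t_0$, and we may assume that $Y$ is separable.

There is then a biorthogonal system $(y_n,y_n^*)$ in $Y\times X^*$ such that $\|y_n\|=1$ and the $y_n$ span a dense subspace of $Y$. This follows from Markushevich's theorem [15, Section 1.f] and the Hahn–Banach theorem. Define a bounded linear map $R:X^*\to Y$ by
$$Rw=\sum_n2^{-n}\big(\langle y_{2n-1},w\rangle y_{2n}-\langle y_{2n},w\rangle y_{2n-1}\big),$$
with a single summand if $\dim Y=2$. Then $\langle Rw,w\rangle=0$ for all $w$, and the range of $R$ contains every $y_n$.

Choose $b\in X^*$ with $b|_Y=0$ and $\langle e,b\rangle=1$. Put $e^\perp=\{w\in X^*:\langle e,w\rangle=0\}$. Since $Rb=0$ and $X^*=e^\perp\oplus\mathbb Rb$, the set $R(e^\perp)$ is dense in $Y$. We write points of $X$ as $x=te+u$, where $t=\langle x,b\rangle$ and $u\in\ker b$.

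*Step 2: the operator.* Let $\varepsilon:\mathbb R\to(0,\infty)$ be continuous and nonincreasing; it will be specified in Step 4. Let $G(A)$ consist of the pairs
$$(y,y^*)=\big(se+Rw,\ w-\varepsilon(s)b\big),\qquad s\in\mathbb R,\ w\in e^\perp.\tag{3.1}$$
As $\langle e,y^*\rangle=-\varepsilon(s)<0$, the operator has no zero.

For $x=te+u$ and $x^*=w_0+\beta b$ with $w_0\in e^\perp$, we have
$$\langle x-y,x^*-y^*\rangle=\langle u-Rw,w_0-w\rangle+(t-s)(\beta+\varepsilon(s)).\tag{3.2}$$
If $(x,x^*)\in G(A)$, this equals $(t-s)(\varepsilon(s)-\varepsilon(t))\ge0$. So $A$ is monotone.

Conversely, suppose that (3.2) is nonnegative for all $s$ and $w$. Taking $s=t$ and $w=w_0-h$ gives $\langle u-Rw_0,h\rangle\ge0$ for every $h\in e^\perp$. Thus $u-Rw_0$ is annihilated by $e^\perp$ and by $b$, so $u=Rw_0$. Taking $w=w_0$ and letting $s\to t$ from both sides gives $\beta=-\varepsilon(t)$. Hence $A$ is maximal monotone.

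For $x=te+u$ and the pair (3.1), we also have
$$\langle x-y,y^*\rangle=\langle u,w\rangle+\varepsilon(s)(s-t).\tag{3.3}$$

*Step 3: points near the ray are dominated.* Let $W$ be the set of $x\in X$ for which there exist $s>\langle x,b\rangle$, $w\in e^\perp$ and $\lambda>0$ with
$$g(se+Rw)<g(x),\qquad g(se-\lambda Rw)<g(x).$$
The set $W$ is open and does not depend on $\varepsilon$. By the hypothesis, the continuity of $g$ and the density of $R(e^\perp)$ in $Y$, it contains $te$ for all $t\ge t_0$.

Every $x=te+u\in W$ is dominated. Indeed, one of $\langle u,w\rangle$ and $\langle u,-\lambda w\rangle$ is nonnegative, and (3.3) is positive for the corresponding pair.

*Step 4: the choice of $\varepsilon$.* For $n=0,1,2,\dots$ put
$$M_n=\sup\{g(ne+Rw):\|w\|\le1\}<\infty.$$
Choose $\max\{t_0,0\}<T_0<T_1<\cdots$, tending to infinity, such that $g(x)>M_n$ whenever $\langle x,b\rangle\ge T_n$. By compactness there are $\delta_n>0$ such that
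$$te+u\in W\qquad\text{whenever }T_n\le t\le T_{n+1},\ \|u\|\le\delta_n.$$
Put $\kappa=1+\|e\|\|b\|$. Choose $\varepsilon$ positive, continuous and nonincreasing, with $\kappa\,\varepsilon(n)T_{n+1}\le\delta_n$ for all $n$.

Let $x=te+u$ be a point that is not dominated. Take $q\in X^*$ with $\|q\|=1$ and $\langle u,q\rangle=\|u\|$, and set $w=(q-\langle e,q\rangle b)/\kappa$. Then $w\in e^\perp$, $\|w\|\le1$ and $\langle u,w\rangle=\|u\|/\kappa$. Using (3.3) with $s=n$, we obtain
$$g(x)>M_n\quad\Longrightarrow\quad\|u\|\le\kappa\,\varepsilon(n)(t-n).\tag{3.4}$$
If $T_n\le t\le T_{n+1}$ for some $n$, then (3.4) gives $\|u\|\le\delta_n$. So $x\in W$, contradicting Step 3. Hence $t<T_0$.

By (3.4) with $n=0$, either $g(x)\le M_0$, or $0\le t<T_0$ and $\|u\|\le\kappa\varepsilon(0)T_0$. Thus $g$ is bounded above on the set of points that are not dominated. $\square$

As a first application, the hypotheses of Theorem 3.2 are exact for homogeneous size functions.

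**Theorem 3.3.** *Let $X$ be a Banach space with $\dim X\ge3$, and let $g$ be a continuous size function with $g(tx)=tg(x)$ for $t\ge0$. Then every maximal monotone operator satisfying $(B_g)$ has a zero if and only if $g$ is convex and $X$ is reflexive.*

*Proof.* The "if" part follows from Theorem 3.2. For the converse, note that $g>0$ off the origin, and put $K=\{g\le1\}$.

Suppose that $K$ is not convex. Then some segment with endpoints in $K$ contains a point $e\notin K$. Its direction $v$ is not parallel to $e$, because $g$ is convex on $\mathbb Re$. Choose a two-dimensional subspace $Y$ containing $v$ but not $e$. By homogeneity, $g$ has a hump at $te$ along $Y$ for every $t>0$, and Lemma 3.1 gives a contradiction. So $K$ is convex, and so is its Minkowski functional $g$.

Suppose that $X$ is not reflexive. The bounded closed convex set $K$ has interior points, so it is not weakly compact. By James's theorem [10], some $q\in X^*$ does not attain its supremum on $K$. For $x\ne0$ we therefore have
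$$\langle x/g(x),q\rangle<\sup_Kq=\sup_{\{g<1\}}q.$$
Hence there is $y$ with $g(y)<g(x)$ and $\langle x-y,-q\rangle>0$. The constant operator $A(x)=\{-q\}$ is thus a maximal monotone operator that satisfies $(B_g)$ and has no zero, a contradiction. $\square$

## 4. The Functional $\phi$ and Problem (1.1)

Theorems 3.1 and 3.2 give [12, Theorems 4.1 and 4.2] without strict convexity.

**Theorem 4.1.** *Let $X$ be reflexive and smooth, and let $A$ be maximal monotone. Then (A) holds if and only if $A^{-1}(0)\neq\emptyset$. If $A^{-1}(0)\ne\emptyset$, then (B) holds if and only if $A^{-1}(0)$ is bounded.* $\square$

Our main result shows that the assumption $A^{-1}(0)\ne\emptyset$ is indispensable in every smooth space that is not isomorphic to a Hilbert space.

**Theorem 4.2.** *Let $X$ be a smooth Banach space that is not isomorphic to a Hilbert space. For every $z$ in a dense subset of $X$, there is a maximal monotone operator without zeros that satisfies $(B_g)$ with $g=\phi(z,\cdot)$. If $X$ is reflexive, this operator satisfies (B) but not (A).*

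The geometric part of the proof is the following lemma.

**Lemma 4.1.** *Let $X$ be smooth and not isomorphic to a Hilbert space, and let $U\subset X$ be an open ball. Then there are $z\in U$, $e\in X$ and $b\in X^*$ with $\langle e,b\rangle\ne0$ such that $\phi(z,\cdot)$ has a hump at $te$ along $\ker b$ for all sufficiently large $t$.*

*Proof.* The space $X$ is infinite-dimensional. Suppose that no $z\in U$ has the stated property. Since $\phi(-z,-x)=\phi(z,x)$, no $z\in-U$ has it either. We shall construct an equivalent inner product norm on $X$.

*Step 1: a uniform bound.* Fix linearly independent $b_1,b_2,b_3\in X^*$, put $\tau=\sup_{z\in U}\|z\|$, and let
$$O=U\times\{e\in X:\ 1<\|e\|<2,\ \langle e,b_i\rangle\ne0\text{ for }i=1,2,3\}.$$
This is a nonempty open subset of $X\times X$. For an integer $m\ge\tau$, let $O_m$ consist of the pairs $(z,e)\in O$ with the following property: for each $\sigma\in\{1,-1\}$ and each $i$, there is $t\in[\tau,m]$ such that $\phi(\sigma z,\cdot)$ has no hump at $te$ along $\ker b_i$.

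By our supposition, the sets $O_m$ cover $O$. Each is closed in $O$, because having a hump is an open condition on $(z,e,t)$ and $[\tau,m]$ is compact. Baire's theorem gives $m$, $(z_0,e_0)$ and $\delta>0$ such that
$$(z,e)\in O_m\qquad\text{whenever }\|z-z_0\|\le\delta,\ \|e-e_0\|\le\delta.\tag{4.1}$$

*Step 2: a point of twice differentiability.* Let $E$ be any finite-dimensional subspace with $\dim E\ge7$ that contains $z_0,e_0$ and on which $b_1,b_2,b_3$ are linearly independent.

Alexandrov's theorem [19, Theorem 14.25] implies that the gradient of a differentiable convex function on $\mathbb R^n$ is differentiable almost everywhere, with symmetric positive semidefinite derivative. Apply it to $\frac12\|\cdot\|^2$ on $E$. We obtain $e\in E$ with $\|e-e_0\|\le\delta$, and a symmetric positive semidefinite bilinear form $H$ on $E$, such that
$$\langle w,J(e+h)\rangle=\langle w,Je\rangle+H(h,w)+o(\|h\|)\qquad(h,w\in E,\ h\to0).$$
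The homogeneity of $J$ gives $H(e,w)=\langle w,Je\rangle$. It also shows that, for $z\in E$ and $t>0$, the restriction of $\phi(z,\cdot)$ to $E$ is differentiable at $te$, with derivative
$$h\mapsto2t\langle h,Je\rangle-2H(h,z).\tag{4.2}$$

Define
$$V=\{v\in E:\ \langle v,b_1\rangle=\langle v,b_2\rangle=\langle v,b_3\rangle=\langle v,Je\rangle=H(v,z_0)=0\}$$
and
$$\Psi(v)=\tfrac12\big(\|e+v\|^2-\|e\|^2\big)\qquad(v\in V).$$
The subspace $V$ has codimension at most five in $E$, so $\dim V\ge2$. The function $\Psi$ is of class $C^1$ on $V$, and convexity gives $\Psi(v)\ge\langle v,Je\rangle=0$.

*Step 3: a differential inequality.* We claim that
$$|\langle z,J(e+v)-Je\rangle|\le m\Psi(v)\tag{4.3}$$
whenever $z\in E$, $\|z-z_0\|\le\delta$, $v\in V$ and $H(v,z)=0$.

Fix $\sigma\in\{1,-1\}$ and put $g=\phi(\sigma z,\cdot)$. By (4.1), there are $t_1,t_2,t_3\in[\tau,m]$ such that $g$ has no hump at $t_ie$ along $\ker b_i$. Let $\ell_i\in E^*$ be the derivative of $g|_E$ at $t_ie$. It is nonzero, since
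$$\ell_i(e)=2t_i\|e\|^2-2\sigma\langle z,Je\rangle\ge2\|e\|\big(\tau\|e\|-\|z\|\big)>0.$$
By (4.2), all three $\ell_i$ lie in the span of $Je|_E$ and $H(\cdot,z)$. So they cannot be nonzero multiples of $b_1|_E$, $b_2|_E$, $b_3|_E$, respectively. Fix $i$ such that $\ell_i$ does not vanish identically on $E\cap\ker b_i$, and write $t=t_i$.

We have $tv\in E\cap\ker b_i$ and $\ell_i(tv)=0$. Suppose that $g(te+tv)<g(te)$. A small perturbation of $tv$ then gives $v'\in E\cap\ker b_i$ with
$$g(te+v')<g(te)\qquad\text{and}\qquad\ell_i(v')>0.$$
The second inequality implies $g(te-\lambda v')<g(te)$ for small $\lambda>0$. This is a hump at $te$ along $\ker b_i$, a contradiction. Therefore
$$0\le g(te+tv)-g(te)=2t\big(t\Psi(v)-\sigma\langle z,J(e+v)-Je\rangle\big).$$
Since $t\le m$, $\Psi(v)\ge0$ and $\sigma$ was arbitrary, (4.3) follows.

Now let $v,w\in V$ satisfy $H(v,w)=0$ and $\|w\|=\delta$. Apply (4.3) to $z_0$ and to $z_0+w$, and note that $\Psi'(v)w=\langle w,J(e+v)-Je\rangle$. With $c=2m/\delta$, linearity in $w$ yields
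$$|\Psi'(v)w|\le c\|w\|\Psi(v)\qquad\text{for all }v,w\in V\text{ with }H(v,w)=0.\tag{4.4}$$
The constant $c$ does not depend on $E$.

*Step 4: $V$ is uniformly Euclidean.* Since $\|e\|<2$,
$$\Psi(v)\ge\tfrac52\ \text{ if }\|v\|=5,\qquad\qquad\Psi(v)\le5\|v\|\ \text{ if }\|v\|\le5.\tag{4.5}$$

The form $H$ is positive definite on $V$. Otherwise there is $v\in V$ with $\|v\|=5$ and $H(v,v)=0$. By (4.4), the function $k(s)=\Psi(sv)$ satisfies $|k'|\le5ck$, and $k(0)=0$. Gronwall's inequality gives $k(1)=0$, contrary to (4.5).

Let $|\cdot|$ be the multiple of the Euclidean norm $v\mapsto\sqrt{H(v,v)}$ on $V$ for which $\max_{|v|=1}\|v\|=5$, and let $v_0$ attain this maximum. Any $w\in V$ with $|w|=1$ is joined to $v_0$ by an arc $\gamma$ of a great circle of the $|\cdot|$-unit sphere, with $|\gamma'|=1$ and length at most $\pi$. Along this arc $H(\gamma,\gamma')=0$ and $\|\gamma'\|\le5$. So (4.4) gives $|(\Psi\circ\gamma)'|\le5c\,\Psi\circ\gamma$. By Gronwall's inequality and (4.5),
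$$5\|w\|\ge\Psi(w)\ge\exp(-5\pi c)\,\Psi(v_0)\ge\tfrac52\exp(-5\pi c).$$
Thus
$$\tfrac12\exp(-5\pi c)\,|w|\le\|w\|\le5|w|\qquad(w\in V).\tag{4.6}$$

*Step 5: passage to $X$.* Lifting an Auerbach basis of $E/V$ gives a projection on $E$ with kernel $V$ and norm at most five. Its range has dimension at most five, so by John's theorem it is $\sqrt5$-isomorphic to a Euclidean space. Together with (4.6), this gives an inner product norm $|\cdot|_E$ on $E$ with
$$\|x\|\le|x|_E\le d\|x\|\qquad(x\in E),$$
where $d$ depends only on $c$.

The subspaces $E$ allowed in Step 2 are directed by inclusion and cover $X$. Take the pointwise limit of the norms $|\cdot|_E$ along an ultrafilter refining the order filter. The limit is an equivalent norm on $X$ satisfying the parallelogram law. (This last step is Joichi's theorem [11].) This contradicts the hypothesis on $X$. $\square$

*Proof of Theorem 4.2.* Given an open ball $U$, take $z,e,b$ from Lemma 4.1. Apply Lemma 3.1 with $g=\phi(z,\cdot)$ and the infinite-dimensional subspace $Y=\ker b$. If $X$ is reflexive, the resulting operator fails (A) by Theorem 4.1. $\square$

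**Corollary 4.1.** *For a reflexive Banach space $X$, the following are equivalent.*

*(1) $X$ is isomorphic to a Hilbert space.*

*(2) For some equivalent smooth norm, a maximal monotone operator satisfies (B) if and only if its zero set is nonempty and bounded.*

*(3) For some equivalent smooth norm, every maximal monotone operator satisfying (B) satisfies (A).*

*Proof.* For a Hilbert norm, $\phi(z,\cdot)=\|\cdot-z\|^2$ is admissible, so Theorem 3.2 gives (1)$\Rightarrow$(2). Theorem 4.1 gives (2)$\Rightarrow$(3), and Theorem 4.2 gives (3)$\Rightarrow$(1). $\square$

Among spaces isomorphic to a Hilbert space, the answer depends on the norm. It can be negative already in dimension three.

**Theorem 4.3.** *Let $1<p<\infty$, and let $X=L_p(\mu)$ have dimension at least three. Then (B) implies (A) for all maximal monotone operators on $X$ if and only if $p=2$. For $X=\ell_p^3$ with $p\neq2$, there is a counterexample that is single-valued, continuous and everywhere defined.*

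*Proof.* The case $p=2$ follows from Theorem 3.2. Let $p\ne2$. Three disjointly supported unit vectors $e_1,e_2,e_3$ span an isometric copy of $\ell_p^3$. On this copy, $g=\phi(e_1,\cdot)$ is given by
$$g(x)=1+\|x\|^2-2\|x\|^{2-p}|x_1|^{p-1}\operatorname{sgn}x_1\qquad(x\ne0).$$
Put $e=e_3$ and $Y=\operatorname{span}\{e_1,e_2+e_3\}$, and fix $t>0$. For $v=\alpha e_1+\beta(e_2+e_3)$ and $s\to0$,
$$g(te+sv)-g(te)=2t\beta s-2t^{2-p}|\alpha s|^{p-1}\operatorname{sgn}(\alpha s)+o(|s|).\tag{4.7}$$

Let $p>2$. For small $\alpha>0$,
$$g(te+\alpha e_1)-g(te)=-2t^{2-p}\alpha^{p-1}+O(\alpha^p)<0.$$
Fix such an $\alpha$, and take $\beta>0$ so small that $g(te+v)<g(te)$. For small $s<0$, the first term of (4.7) dominates and is negative.

Let $p<2$. For small $\beta<0$ we have $g(te+\beta(e_2+e_3))<g(te)$. Fix such a $\beta$, and take $\alpha<0$ so close to zero that $g(te+v)<g(te)$. For small $s<0$, the second term of (4.7) dominates and is negative.

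In both cases $g$ has a hump at $te$ along $Y$. Lemma 3.1 and Theorem 4.1 give an operator satisfying (B) but not (A). If $X=\ell_p^3$, then $R$ maps $e^\perp$ bijectively onto $Y=\ker b$, so (3.1) is the graph of a continuous map on $X$. $\square$

**Remark 4.1.** The implication (B)$\Rightarrow$(A) does not force the norm itself to be a Hilbert norm. Suppose that $X$ is reflexive, that $f=\frac12\|\cdot\|^2$ is $C^3$ off the origin, and that, for some $c,M>0$,
$$f''(x)(h,h)\ge c\|h\|^2,\qquad\|f'''(x)\|\le M\qquad(\|x\|=1).$$
By homogeneity, $g=\phi(z,\cdot)$ satisfies
$$g''(x)(h,h)\ge2\big(c-M\|z\|/\|x\|\big)\|h\|^2\qquad(x\ne0).$$
Let $r$ exceed the supremum of $g$ on the ball $\|x\|\le M\|z\|/c$. Then the restriction of $g$ to a segment cannot have an interior maximum greater than $r$, so $\{g\le r\}$ is convex. Hence $g$ is admissible, and (B) implies (A) by Theorem 3.2.

For an example, take a Hilbert space of dimension at least two with norm $|\cdot|$, a unit vector $a$, and
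$$\|x\|^2=|x|^2+\eta\langle x,a\rangle^4/|x|^2\qquad(x\ne0).$$
The function $\langle x,a\rangle^4/|x|^2$ has bounded second and third derivatives on the unit sphere. So for small $\eta>0$ this formula defines a norm with the properties above, and its square is not a quadratic form.

We do not determine all norms on a Hilbert space for which (B) implies (A).

## 5. Equilibrium Problems and Size Functions

Let $C\subset X$ be nonempty, closed and convex. Let $F:C\times C\to\mathbb R$ be a monotone bifunction, meaning that $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$. Its equilibrium set is
$$EP(F;C)=\{x\in C:F(x,y)\ge0\text{ for all }y\in C\}.$$
Put $A^F(x)=\emptyset$ for $x\notin C$, and
$$A^F(x)=\{x^*\in X^*:F(x,y)\ge\langle y-x,x^*\rangle\text{ for all }y\in C\}\qquad(x\in C).$$
This operator is monotone and $(A^F)^{-1}(0)=EP(F;C)$. As in [12], $F$ is called *maximal monotone* if $A^F$ is.

**Definition 5.1.** Let $g$ be a size function. Condition $(A_g^F)$ holds if, for some $\rho>0$, each $x\in C$ with $g(x)>\rho$ admits $y\in C$ with $g(y)<g(x)$ and $F(x,y)\le0$. Condition $(B_g^F)$ is obtained by replacing the last inequality with $F(y,x)>0$.

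The next result extends [12, Theorem 5.1] and the maximal monotone case of [12, Theorem 5.2]. It dispenses with strict convexity and smoothness of $X$, and with the continuity assumptions on $F$ in the former theorem.

**Theorem 5.1.** *Let $X$ be reflexive, $F$ maximal monotone, and $g$ a size function.*

*(1) If $EP(F;C)\ne\emptyset$, then $(B_g^F)$ holds if and only if $EP(F;C)$ is bounded.*

*(2) If $g$ is admissible, then $(A_g^F)$ holds if and only if $EP(F;C)\neq\emptyset$, and $(B_g^F)$ holds if and only if $EP(F;C)$ is nonempty and bounded.*

*Proof.* An equilibrium point $p$ satisfies $F(y,p)\le0$ for all $y\in C$. Thus $(B_g^F)$ forces $g(p)\le\rho$. Conversely, let $EP(F;C)$ be nonempty and bounded. By Theorem 3.1, each $x\in C$ with $g(x)$ large admits $(y,y^*)\in G(A^F)$ with $g(y)<g(x)$ and
$$F(y,x)\ge\langle x-y,y^*\rangle>0.$$
This proves (1).

An equilibrium point $p$ gives $(A_g^F)$ with $y=p$. Conversely, $F(x,y)\le0$ implies $\langle x-y,x^*\rangle\ge0$ for all $x^*\in A^F(x)$. So $(A_g^F)$ yields a zero of $A^F$, by Theorem 3.2 and Remark 3.1. The last assertion follows from (1) and the implication $(B_g^F)\Rightarrow(A_g^F)$. $\square$

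The assumption $EP(F;C)\ne\emptyset$ in [12, Theorem 5.2(2)] cannot be removed either.

**Theorem 5.2.** *Let $X$ be smooth and not isomorphic to a Hilbert space. There are $z\in X$, a closed subspace $C$, and a maximal monotone bifunction $F$ on $C$ such that $(B_g^F)$ holds with $g=\phi(z,\cdot)$ and $EP(F;C)=\emptyset$. Moreover, $F$ is continuous along lines in the first variable and affine, though not necessarily continuous, in the second.*

*Proof.* Take $z$ and $A$ from the proof of Theorem 4.2. We use the notation of Lemma 3.1, so that $Y$ is the closure of $R(X^*)$. Choose an algebraic decomposition $Y=R(X^*)\oplus N$, and define
$$\omega(Rw+n,\ Rw'+n')=\langle Rw'+n',w\rangle-\langle n,w'\rangle\qquad(n,n'\in N).$$
If $Rw=0$, then $\langle Rw',w\rangle=-\langle Rw,w'\rangle=0$ for all $w'$, so $w|_Y=0$. Hence $\omega$ is a well-defined bilinear form on $Y$. It satisfies $\omega(u,u)=0$ and $\omega(Rw,u)=\langle u,w\rangle$.

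On $C=\mathbb Re+Y$, put
$$F(se+v,\ te+u)=\omega(v,u)+\varepsilon(s)(s-t)\qquad(u,v\in Y).$$
This bifunction is monotone and has the stated regularity. By (3.3),
$$F(y,x)=\langle x-y,y^*\rangle\qquad\text{for }(y,y^*)\in G(A),\ x\in C.$$
Thus $G(A)\subset G(A^F)$, and maximality gives $A^F=A$. So $F$ is maximal monotone and has no equilibrium point. Every $x\in C$ with $g(x)$ large is dominated, so the same identity gives $(B_g^F)$. $\square$

## References

[1] Q. H. Ansari, F. Babu, Existence and boundedness of solutions to inclusion problems for maximal monotone vector fields in Hadamard manifolds, Optim. Lett. 14 (2020), 711–727.

[2] V. Barbu, Nonlinear Semigroups and Differential Equations in Banach Spaces, Noordhoff, Leyden, 1976.

[3] H. H. Bauschke, J. M. Borwein, Joint and separate convexity of the Bregman distance, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 23–36, North-Holland, Amsterdam, 2001.

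[4] M. Bianchi, N. Hadjisavvas, S. Schaible, Minimal coercivity conditions and exceptional families of elements in quasimonotone variational inequalities, J. Optim. Theory Appl. 122 (2004), 1–17.

[5] M. Bianchi, R. Pini, Coercivity conditions for equilibrium problems, J. Optim. Theory Appl. 124 (2005), 79–92.

[6] N. Borchard, G. Wachsmuth, Characterization of Hilbertizable spaces via convex functions, arXiv:2506.04686.

[7] R. I. Boţ, Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator, arXiv:2609.13906.

[8] A. Daniilidis, N. Hadjisavvas, Coercivity conditions and variational inequalities, Math. Program. 86 (1999), 433–438.

[9] S. Fitzpatrick, R. R. Phelps, Some properties of maximal monotone operators on nonreflexive Banach spaces, Set-Valued Anal. 3 (1995), 51–69.

[10] R. C. James, Weakly compact sets, Trans. Amer. Math. Soc. 113 (1964), 129–140.

[11] J. T. Joichi, Normed linear spaces equivalent to inner product spaces, Proc. Amer. Math. Soc. 17 (1966), 423–426.

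[12] H. Khatibzadeh, M. Rezaei, S. Ranjbar, Coercivity conditions, zeros of maximal monotone operators, and monotone equilibrium problems, J. Nonlinear Var. Anal. 5 (2021), 519–530.

[13] I. V. Konnov, D. A. Dyabilkin, Nonmonotone equilibrium problems: coercivity conditions and weak regularization, J. Global Optim. 49 (2011), 575–587.

[14] I. V. Konnov, Regularized penalty method for general equilibrium problems in Banach spaces, J. Optim. Theory Appl. 164 (2015), 500–513.

[15] J. Lindenstrauss, L. Tzafriri, Classical Banach Spaces I, Springer, Berlin, 1977.

[16] R. T. Rockafellar, On the maximality of sums of nonlinear monotone operators, Trans. Amer. Math. Soc. 149 (1970), 75–88.

[17] S. Simons, Banach SSD spaces and classes of monotone sets, J. Convex Anal. 18 (2011), 227–258.

[18] J. Talponen, Directionally Euclidean structures of Banach spaces, arXiv:1005.2737.

[19] C. Villani, Optimal Transport: Old and New, Springer, Berlin, 2009.

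[20] W. Yang, Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification, arXiv:2609.10487.

[21] Y. Zhang, Y. He, Y. Jiang, Existence and boundedness of solutions to maximal monotone inclusion problem, Optim. Lett. 11 (2017), 1565–1570.
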